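# MINIMAX BANDWIDTH SELECTION FOR DERIVATIVES OF A UNIMODAL DENSITY WHEN ONLY THE INFORMATION BOUND IS CONTROLLED

Claude

*Autonomous unpublished manuscript*

*Abstract:* The information bound $B_k(f)$ is commonly read as the difficulty of selecting the MISE-optimal bandwidth in kernel estimation of $f^{(k)}$. We ask how accurately this bandwidth can be selected when the only quantitative knowledge about $f$ is that $B_k(f)\le B$. The kernel is a smooth, rapidly decreasing symmetric density, such as the normal. The density $f$ is unimodal and has $2k+4$ square integrable derivatives, with no bound on their norms and no condition on its tails or scale. For every fixed $k\ge0$, and every $B$ exceeding the infimum of $B_k$ over these densities, the minimax relative error under truncated quadratic loss is of exact order $n^{-7/18}$. One selector attains this rate for all $B$. Without unimodality, no selector is uniformly consistent when $B>2/(2k+5)$.

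*Key words and phrases:* Bandwidth selection, density derivatives, information bounds, minimax rates, quadratic functionals, unimodality.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent with density $f$, and that $f^{(k)}$ is to be estimated for a fixed $k\ge0$. The usual estimate with kernel $w$ and bandwidth $h$ is

$$\hat f_h^{(k)}(x)=\frac1{nh^{k+1}}\sum_{j=1}^n w^{(k)}\Big(\frac{x-X_j}h\Big).$$

Throughout, $w$ is a symmetric probability density in the Schwartz class, with variance $\mu_2$. The target of bandwidth selection is the minimizer $h_k(f)$ of the exact mean integrated squared error (MISE)

$$M_k(h)=E\int\{\hat f_h^{(k)}-f^{(k)}\}^2 .$$

For $k=0$, Hall and Marron (1991) showed that the relative error of a selector cannot be of smaller order than $n^{-1/2}$, and Fan and Marron (1992) found the best constant. Wu and Lin (2000) treated all $k$. Put

$$m=k+2,\qquad \nu=2k+5,\qquad \theta_j(f)=\int\{f^{(j)}\}^2,\qquad N(f)=\int f\,\{f^{(2m)}\}^2 .$$

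Their local asymptotic lower bound for the mean squared relative error is $B_k^2(f)/n$, where

$$B_k^2(f)=\frac{4\,\mathrm{Var}\{f^{(2m)}(X_1)\}}{\nu^2\theta_m^2(f)}=\frac4{\nu^2}\Big\{\frac{N(f)}{\theta_m^2(f)}-1\Big\}.\tag{1.1}$$

The selectors of Wu (1997) have this asymptotic variance at each sufficiently smooth $f$. Multivariate selectors for derivatives were later studied by Chacón and Duong (2013).

The number $B_k(f)$ does not depend on location, scale or kernel, and Wu and Lin use it to rank densities and derivatives by difficulty. This suggests a question that does not seem to have been raised: *how hard is bandwidth selection over the densities that $B_k$ declares easy?* We therefore take a sublevel set of $B_k$ as the parameter space.

Existing rates do not answer this. Bandwidth selection is tied to estimation of $\theta_m(f)$. For that functional, Bickel and Ritov (1988) obtained the rate $n^{-4m/(8m+1)}$ over Hölder classes with $2m$ derivatives; see also Birgé and Massart (1995). But (1.1) controls $f^{(2m)}$ only with the weight $f$, and so says little where $f$ is small. Ritov and Bickel (1990) showed, for $\int f^2$ among other problems, that a finite information bound need not guarantee any rate.

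We show that the answer for unimodal densities is $n^{-7/18}$, with no logarithmic factor and with an exponent that does not depend on $k$. Thus, under unimodality, the information bound can take the place of quantitative smoothness and tail conditions. However, it understates the worst-case error on its own sublevel sets by a factor of order $n^{1/9}$.

Several of our tools have precedents. Screening the terms of a quadratic functional appears in Cai and Low (2005), and using finer resolution where the density is low appears in Patschkowski and Rohde (2016). Staircases with $n^{1/3}$ steps are familiar from monotone density estimation (Birgé (1987)). Our comparison of two mixtures uses the second moment method (Ingster and Suslina (2003)). Lemma 1 is related to the higher order Glaeser inequality of Ghisi and Gobbino (2013), which uses an unweighted Hölder constant, and to the weighted third order inequalities of Bernis (1996).

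Section 2 states the results and defines the selector. Section 3 notes what remains open, and the Appendix contains the proofs.

## 2. Main Results

Let $\mathcal F_k$ be the set of densities in the Sobolev space $H^{2m}(\mathbb R)$. Let $\mathcal U_k$ consist of its unimodal members, those that are nondecreasing to the left of some point and nonincreasing to its right. Define

$$\mathcal F_k(B)=\{f\in\mathcal F_k:B_k(f)\le B\},\qquad \mathcal U_k(B)=\mathcal U_k\cap\mathcal F_k(B).$$

The Sobolev norm is only required to be finite. The risk of a selector $\tilde h$ is

$$R_n(\tilde h,f)=E_f\min\big[1,\{\tilde h/h_k(f)-1\}^2\big].\tag{2.1}$$

Truncation only strengthens a lower bound. We use it because the classes contain all scales and arbitrarily heavy tails. By Lemma 3, $h_k(f)$ exists and is unique for all $f\in\mathcal U_k(B)$ once $n$ is large.

The first theorem gives the lower bound, which already holds in any fixed Hellinger neighborhood.

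**Theorem 1.** *Let $f_0\in\mathcal U_k$, $B>B_k(f_0)$ and $\delta>0$. Then*

$$\liminf_{n\to\infty}\ n^{7/9}\inf_{\tilde h}\ \sup\big\{R_n(\tilde h,f):f\in\mathcal U_k(B),\ \|f^{1/2}-f_0^{1/2}\|_2\le\delta\big\}>0 .$$

**Theorem 2.** *The selector $\hat h$ defined below, which depends only on the data, $k$ and $w$, satisfies for every $B<\infty$*

$$\limsup_{n\to\infty}\ n^{7/9}\sup_{f\in\mathcal U_k(B)}R_n(\hat h,f)<\infty .$$

**Corollary.** *If $B>\inf_{\mathcal U_k}B_k$, the minimax risk over $\mathcal U_k(B)$ is of exact order $n^{-7/9}$. The same is true for the loss $\min\{1,M_k(\tilde h)/M_k(h_k(f))-1\}$.*

For example, the Corollary applies whenever $B$ exceeds the value at the normal density. Wu and Lin (2000) give this as $1.300$, $1.911$ and $2.993$ for $k=0,1,2$.

The next theorem shows that the shape constraint cannot simply be omitted. Here $h_k(f)$ is any fixed choice of minimizer, and the supremum is over densities for which one exists.

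**Theorem 3.** *If $B>2/(2k+5)$, then*

$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{f\in\mathcal F_k(B)}R_n(\tilde h,f)\ge1/8 .$$

We now construct $\hat h$. Write $\psi_g(\lambda)=\int e^{i\lambda x}g(x)dx$ and $g_r(x)=g(x/r)/r$. The function $\kappa(t)=-2\{1-\psi_w(t)\}\psi_w'(t)/t^3$ is an even Schwartz function with $\kappa(0)=\mu_2^2$. Put

$$T_h(f)=\frac1{2\pi}\int\lambda^{2m}\kappa(h\lambda)|\psi_f(\lambda)|^2d\lambda,\qquad c_0=(2k+1)\theta_k(w).$$

Up to a negligible error, $h_k(f)$ solves $nh^\nu T_h(f)=c_0$ (Lemma 3). We estimate $T_h$ directly, since its usual expansion in powers of $h$ involves functionals that are not controlled on $\mathcal U_k(B)$.

Call $K$ a *test kernel* if $|K|\le1$, $K$ vanishes off $[-1,1]$, and $\int x^jK(x)dx=0$ for $0\le j<2m$. For two test kernels, let

$$Q=r^{-2m}\int(K_r*f)(\tilde K_r*f).\tag{2.2}$$

Lemma 4 gives an explicit expansion

$$T_h(f)=\sum_{i,j\ge0}c_{ij}Q_{ij},\qquad |c_{ij}|\le C2^{-i},\tag{2.3}$$

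in which $Q_{ij}$ has the form (2.2) with $r=2m\,2^{i+j}h$. To this term we attach the numbers

$$v=2^{(i+j)\nu}/n,\qquad Y=\max\{n^{1/3}v^{-1/15},\,n^{2/3}v^{1/3}\},\qquad \alpha=Yv,$$

and, when $v<n^{-5/6}$,

$$L=\lceil n^{-1/3}v^{-8/15}\rceil,\qquad \tau=n^{-1}v^{-2/5}.$$

Split the sample into $\nu=2m+1$ groups of size $n'=\lfloor n/\nu\rfloor$. For a given $h$, two groups are used to estimate $T_h$.

*Screening.* Let $\hat P$ be the empirical measure of the first group. Divide the line into cells $I=[lr,(l+1)r)$, $l\in\mathbb Z$, and let $I^*$ be the union of $I$ and its two neighbors. If $v\ge n^{-5/6}$, retain $I$ when $\hat P(I^*)\le\alpha$.

If $v<n^{-5/6}$, also form the blocks $J_l=[lLr,(l+1)Lr)$ and the windows $W_l=J_{l-2}\cup\cdots\cup J_{l+2}$. Call $J_l$ *heavy* if $\hat P(W_l)\ge8L\alpha$, and *steep* if

$$\hat D_l=|\hat P(J_{l+2})-\hat P(J_{l-2})|\ge\tau .$$

Retain $I$ when $\hat P(I^*)\le\alpha$ and the block containing $I$ is heavy or steep.

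*Estimation.* Let $\mathcal S$ be the union of the retained cells. From the second group compute

$$\hat Q=\frac{r^{-2m}}{n'(n'-1)}\sum_{l\ne l'}\int_{\mathcal S}K_r(x-X_l)\tilde K_r(x-X_{l'})\,dx .\tag{2.4}$$

Put $\hat T_h=\sum c_{ij}\hat Q_{ij}$, the sum being over the finitely many terms with $v\le n$.

*Iteration.* From one group, find the length $\hat\ell$ of the shortest closed interval of empirical mass at least $n^{-1/4}$, and set $\hat h_0=n^{1/4-1/\nu}\hat\ell$. For $t=1,\ldots,m$, use two fresh groups to compute

$$\hat h_t=\{c_0/(n\hat T_{\hat h_{t-1}})\}^{1/\nu},$$

taking $\hat h_t=\hat h_{t-1}$ if $\hat T_{\hat h_{t-1}}\le0$. The selector is $\hat h=\hat h_m$.

**Remark 1.** The exponent can be understood informally as follows. Give the density a long, low tail shaped like a staircase with $s\asymp n^{1/3}$ steps. The steps are then just too small to be located individually. Let each step occupy one of $L$ possible positions, and be either whole or split into two adjacent halves.

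The two versions cannot be distinguished when $s/L^3$ is small, which permits $L\asymp n^{1/9}$. The squared Hellinger distance between a staircase and its split version is then of order $s^{-2}L^{-1}\asymp n^{-7/9}$. Stretching the tail until it contributes a constant to $N(f)$ makes the two values of $\theta_m$ differ by the square root of this quantity. Only the amount of stretching depends on $k$.

**Remark 2.** The densities used for Theorem 1 change with $n$, so there is no conflict with pointwise efficiency. The two properties can nearly be combined. Let $\tilde h$ be a selector of Wu (1997), let $t_n\to\infty$ arbitrarily slowly, and project $\log\tilde h$ onto the interval $\log\hat h\pm t_nn^{-7/18}$. By Theorem 2, the resulting selector has risk $O(t_n^2n^{-7/9})$ uniformly on each $\mathcal U_k(B)$. It equals $\tilde h$ with probability tending to one at every $f\in\mathcal U_k$ where $\tilde h$ has relative error $O_p(n^{-1/2})$.

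## 3. Concluding Remarks

Among unimodal densities, a bound on $B_k(f)$ guarantees relative error of order $n^{-7/18}$, and no better. Our results concern rates for fixed $k$. We have not found the best constant or its dependence on $B$ and $k$, and the selector has not been tuned for moderate samples. It also remains open whether the same rate holds for densities with a bounded number of modes. Lemma 1 fails at an antimode where $f$ vanishes quadratically, so that case needs a further argument.

## Appendix. Proofs

We begin by stating six lemmas. The first five lead to the upper bound, and the sixth supplies the priors for the lower bound. Put

$$a=5\nu/8-1=(10m-3)/8 .$$

This number is not an integer, and $m-1/2<a<(4m-1)/3$.

The first lemma shows that a unimodal density with bounded $N(f)$ must be flat where it is small.

**Lemma 1.** *For $f\in\mathcal U_k$, the Lipschitz constant of $f^{1/a}$ satisfies*

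$$\{\mathrm{Lip}(f^{1/a})\}^{4m-1}\le C_m\|f\|_\infty^{(4m-1)/a-3}N(f).$$

Rescaling $f$ leaves $B_k(f)$ unchanged and multiplies $h_k(f)$ and $\hat h$ by the same factor. In Lemmas 2, 3 and 5 we may therefore assume

$$f\in\mathcal U_k(B),\qquad 1/2\le\theta_m(f)\le2 .\tag{A.1}$$

Then $N(f)\le C$ by (1.1). Let $P$ be the law with density $f$, and let $\mathcal H=[\Lambda^{-1}n^{-1/\nu},\Lambda n^{-1/\nu}]$ for a sufficiently large fixed $\Lambda$. In these lemmas the positive constants $c$ and $C$, those implied by $O$ and $\asymp$, and the meaning of "large $n$" depend only on $k,w,B$ and $\Lambda$.

Given $r>0$ and two test kernels, put

$$p_I=P(I^*),\qquad b_I=\sup_{x\in I}\max\{|K_r*f(x)|,|\tilde K_r*f(x)|\}.$$

Call a cell $I$ *regular* if $\inf_{I^*}f\ge r^a$.

**Lemma 2.** (i) *Irregular cells have $p_I\le Cr^{5\nu/8}$, and*

$$\sum_{I\ \mathrm{regular}}p_Ib_I^2\le Cr^{4m},\qquad \sum_{I\ \mathrm{irregular}}b_I^2\le Cr^{2a}.\tag{A.2}$$

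(ii) $\int|\lambda|^{2m+1}|\psi_f(\lambda)|^2d\lambda\le C$.

(iii) *$f\le C$ everywhere, and $f\ge c$ within distance $c$ of a mode.*

The next lemma reduces bandwidth selection to estimation of $T_h$.

**Lemma 3.** *We have $|\partial T_h/\partial h|\le C$ and $T_0=\mu_2^2\theta_m(f)$. For large $n$, $M_k$ has a unique minimizer $h_*=h_k(f)$. It lies in $\mathcal H$ and satisfies*

$$c_0/(nh_*^\nu)=T_{h_*}(f)+O(n^{-3/5}).\tag{A.3}$$

*Moreover, uniformly in $h>0$,*

$$\min\{1,M_k(h)/M_k(h_*)-1\}\asymp\min\{1,(h/h_*-1)^2\}.\tag{A.4}$$

**Lemma 4.** *Expansion (2.3) holds for $f\in\mathcal F_k$, with coefficients and test kernels depending only on $i,j,k$ and $w$.*

For the empirical measure $\hat P$ of one group, let $\mathcal E$ be the event

$$|\hat P(J)-P(J)|\le P(J)/4+n^{-2/3}\quad\text{for all intervals }J .$$

Its complement has probability $O(n^{-1})$. To see this, cut the line into $\lceil4n^{2/3}\rceil$ intervals of equal probability. By Chernoff's inequality, all have empirical mass within a factor $1\pm1/4$ of their probability, except on an event of probability at most $Cn^{2/3}\exp(-cn^{1/3})$. Any interval is a union of these intervals and at most two fragments, which gives $\mathcal E$.

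**Lemma 5.** *Let $h\in\mathcal H$, and let $\mathcal E$ refer to the screening group. For large $n$, each term of (2.3) with $v\le n$ satisfies*

$$E\{(\hat Q-Q)^21_{\mathcal E}\}\le C(Y^{-2}+n^{-7/8}).\tag{A.5}$$

*Consequently $E\{(\hat T_h-T_h)^21_{\mathcal E}\}\le Cn^{-7/9}$.*

**Lemma 6.** *For large $n$ there are a number $\rho\ge cn^{5/18}$ and priors $\Pi_0,\Pi_1$, supported on finitely many $C_c^\infty$ densities unimodal about zero, with the following properties.*

(i) *Each $g$ in either support is constant on $[-\rho,\rho]$, and, uniformly in $g$,*

$$\|g\|_\infty\le C/\rho,\qquad\theta_{2m}(g)\le C\rho,\qquad\theta_m(g)\le Cn^{-7/18},\qquad n^{-2/\nu}\theta_{m+1}(g)=o(n^{-7/18}).$$

(ii) *There is a set $\mathcal G_0$ with $\Pi_0(\mathcal G_0)\to1$ such that, for $g^0\in\mathcal G_0$ and $g^1$ in the support of $\Pi_1$,*

$$\theta_m(g^1)-\theta_m(g^0)\ge cn^{-7/18},\qquad\|g^1-g^0\|_2\le Cn^{-17/36}.$$

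(iii) *The two mixture laws of a sample of size $n$ have total variation distance at most $1/2$.*

**Proof of Lemma 1.** Consider positive functions $G\in H^{2m}_{\rm loc}$ that are unimodal or monotone, with

$$\mathrm{Lip}(G^{1/a})\le1,\qquad G(0)=1,\qquad|G'(0)|\ge a/2 .$$

We claim that $\int G\{G^{(2m)}\}^2\ge\delta_m$ for some $\delta_m>0$ and all such $G$.

If not, take a sequence $G_i$ along which the integral tends to zero. By the Arzelà–Ascoli theorem we may assume that $G_i\to G$ locally uniformly. The limit has $G(0)=1$ and $\mathrm{Lip}(G^{1/a})\le1$, and

$$G(y)\ge\min\{G(x),G(z)\}\quad\text{for }x<y<z.\tag{A.6}$$

Let $O$ be the component of $\{G>0\}$ containing zero. On each compact subinterval of $O$, $G_i^{(2m)}\to0$ in $L_2$. Hence $G_i$ differs there from a polynomial of degree at most $2m-1$ by a remainder tending to zero in $C^1$. It follows that $G$ is such a polynomial on $O$, and that $G'(0)=\lim G_i'(0)\neq0$.

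At a finite endpoint $x_*$ of $O$ we have $G(x)\le|x-x_*|^a$. So the polynomial has a zero of order at least $\lceil a\rceil>a$ there. There are three cases.

- If both endpoints are finite, the degree exceeds $2a>2m-1$, which is impossible.
- If exactly one is finite, the degree exceeds $a$. This contradicts $G(x)\le(1+|x|)^a$ on a half-line.
- If $O=\mathbb R$, then $G$ is a positive nonconstant polynomial. It tends to infinity in both directions, contradicting (A.6).

This proves the claim.

Now let $g=f+\epsilon$ with $\epsilon>0$. Since $f'$ is bounded and continuous, $\lambda_\epsilon=\mathrm{Lip}(g^{1/a})$ is finite, and it is positive. Choose $x_0$ with $|(g^{1/a})'(x_0)|\ge\lambda_\epsilon/2$. Apply the claim to

$$G(t)=g\{x_0+t\,g(x_0)^{1/a}/\lambda_\epsilon\}/g(x_0).$$

This gives

$$\delta_m\lambda_\epsilon^{4m-1}\le g(x_0)^{(4m-1)/a-3}\{N(f)+\epsilon\,\theta_{2m}(f)\}.$$

The exponent of $g(x_0)$ is positive. Bound $g(x_0)$ by $\|f\|_\infty+\epsilon$ and let $\epsilon\to0$. ∎

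**Proof of Lemma 2.** Since $|\psi_f|\le1$, $\theta_m(f)\le2$ and $m\ge2$, Fourier inversion gives $\|f\|_\infty+\|f'\|_\infty\le C$. Lemma 1 then gives $\mathrm{Lip}(f^{1/a})\le C$. Thus $\sup_{I^*}f\le C\inf_{I^*}f$ for regular cells, and $\sup_{I^*}f\le Cr^a$ for irregular ones. The latter have $p_I\le Cr^{a+1}=Cr^{5\nu/8}$.

The vanishing moments and Taylor's formula give the two bounds

$$b_I^2\le Cr^{4m-1}\int_{I^*}\{f^{(2m)}\}^2,\qquad b_I\le2\operatorname{osc}_{I^*}f,\tag{A.7}$$

where osc is the supremum minus the infimum. For regular cells, multiply the first bound by $p_I\le Cr\inf_{I^*}f$ and sum, obtaining $Cr^{4m}N(f)$. On $I^*$ with $I$ irregular, $f$ agrees with $\min(f,Cr^a)$, whose total variation is at most $2Cr^a$ by unimodality. Hence $\sum_{\rm irregular}b_I\le Cr^a$. This proves (i).

For (ii), let $\Delta(x)=(1-|x|)_+^2$. Then

$$\psi_\Delta(t)=4(t-\sin t)/t^3\asymp(1+t^2)^{-1}.$$

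Let $A$ be the $2m$-fold convolution of $\Delta'$ with itself. It is bounded, vanishes off $[-2m,2m]$, and has

$$\psi_A(t)=(-1)^mt^{2m}\psi_\Delta^{2m}(t).\tag{A.8}$$

A multiple of $A(2m\,\cdot)$ is therefore a test kernel whose transform is bounded away from zero on $1\le|t|\le2$. Regular cells have $p_I\ge r^{a+1}$. So Parseval's identity and (A.2) give, for $r\le1$,

$$\int_{1/r\le|\lambda|\le2/r}\lambda^{2m}|\psi_f|^2\le Cr^{1-2m}\sum_Ib_I^2\le C(r^{2m-a}+r^{2a+1-2m})\le Cr^{\nu/4}.$$

Since $\nu/4>1$, multiplying by $2/r$ and summing over dyadic $r$ proves (ii).

By (ii) and (A.1), there is $\lambda_0\le C$ with

$$\frac1{2\pi}\int_{|\lambda|\le\lambda_0}\lambda^{2m}|\psi_f|^2\ge\frac14 .\tag{A.9}$$

Unimodality gives $|\psi_f(\lambda)|\le2\|f\|_\infty/|\lambda|$, so (A.9) forces $\|f\|_\infty\ge c$. Together with $\|f'\|_\infty\le C$, this proves (iii). ∎

**Proof of Lemma 3.** The assertions about $T_h$ follow from Lemma 2(ii), the boundedness of $\kappa'$, and $\kappa(0)=\mu_2^2$. By Parseval's identity,

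$$M_k(h)=V(h)+\beta(h)-n^{-1}\gamma(h),\tag{A.10}$$

where $V(h)=\theta_k(w)/(nh^{2k+1})$ and

$$\beta(h)=\frac1{2\pi}\int\lambda^{2k}\{1-\psi_w(h\lambda)\}^2|\psi_f|^2,\qquad\gamma(h)=\frac1{2\pi}\int\lambda^{2k}\psi_w^2(h\lambda)|\psi_f|^2 .$$

We have $1-\psi_w(t)\asymp\min(1,t^2)$, and $\theta_j(f)\le C$ for $j\le m$. With (A.9), this gives $\beta(h)\asymp\min(1,h)^4$. Also $0\le\gamma\le C$, and $|h\gamma'|+|h^2\gamma''|\le Ch^2$ because $\psi_w^2$ is even with bounded second derivative.

Hence $\inf M_k\asymp n^{-4/\nu}$. For large $\Lambda$, the set where $M_k\le2\inf M_k$ lies in $[2\Lambda^{-1}n^{-1/\nu},\Lambda n^{-1/\nu}/2]$.

Since $h\beta'(h)=h^4T_h$, on $\mathcal H$ we have

$$\frac{dM_k}{d\log h}=h^4\Big\{T_h-\frac{c_0}{nh^\nu}\Big\}+O(h^2/n),$$

$$\frac{d^2M_k}{d(\log h)^2}=(2k+1)^2V(h)+4h^4T_h+O(h^5+h^2/n)\asymp n^{-4/\nu}.$$

The second relation gives uniqueness, and gives (A.4) on $\mathcal H$. Off $\mathcal H$, both sides of (A.4) are at least $1/4$. The first relation gives (A.3), because $(nh_*^2)^{-1}\le Cn^{-3/5}$. ∎

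**Proof of Lemma 4.** Take a smooth even function $\Phi$, with $0\le\Phi\le1$, equal to one on $[-1,1]$ and to zero off $[-2,2]$. Define

$$\Psi_0(t)=t^{2m}\kappa(t)\{1-\Phi(t)\},\qquad\Psi_j(t)=t^{2m}\kappa(2^{-j}t)\{\Phi(t/2)-\Phi(t)\},\quad j\ge1 .$$

These functions vanish on $[-1,1]$ and form a bounded set in the Schwartz space. By telescoping,

$$\sum_{j\ge0}(2^jh)^{-2m}\Psi_j(2^jh\lambda)=\lambda^{2m}\kappa(h\lambda).$$

Define real even functions $U_j$ by $\psi_{U_j}(t)=\Psi_j(t)/\{t^{4m}\psi_\Delta^{2m}(t)\}$. Every derivative of $1/\psi_\Delta$ has polynomial growth, so the $U_j$ are also bounded in the Schwartz space. By (A.8), $\Psi_j$ is the product of the transforms of $A$ and $U_j^{(2m)}$.

Put $\chi_0=\Phi$ and $\chi_i(x)=\Phi(2^{-i}x)-\Phi(2^{1-i}x)$ for $i\ge1$, and let $A^{ij}=(\chi_iU_j)^{(2m)}$. The function $A^{ij}$ vanishes off $[-2^{i+1},2^{i+1}]$, and its moments of order below $2m$ vanish. Its supremum norm decreases faster than any power of $2^{-i}$, uniformly in $j$. Parseval's identity and dominated convergence give

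$$T_h(f)=\sum_{i,j\ge0}(2^jh)^{-2m}\int(A_{2^jh}*f)(A^{ij}_{2^jh}*f).$$

Rewrite both kernels at the scale $r=2m\,2^{i+j}h$ and divide each by its supremum norm, omitting zero terms. They become test kernels, and the coefficient of the resulting term is

$$c_{ij}=(2m\,2^i)^{2m+2}\|A\|_\infty\|A^{ij}\|_\infty\le C2^{-i}.\qquad∎$$

**Proof of Lemma 5.** Since $h\in\mathcal H$, we have $r^\nu\asymp v\ge1/n$. From the definitions,

$$Y\ge n^{7/18},\qquad\alpha\ge n^{-3/5},\qquad\alpha/v^{5/8}=Yv^{3/8}\ge n^{1/72}.$$

So on $\mathcal E$, retained cells have $p_I\le2\alpha$. Cells with $\hat P(I^*)>\alpha$ have $p_I\ge\alpha/2$, and are regular by Lemma 2(i).

Conditionally on the screening group, $\hat Q$ is unbiased for the part of (2.2) coming from $\mathcal S$. A discarded cell contributes at most $r^{1-2m}b_I^2$ to the absolute bias.

*Step 1: cells discarded for their mass.* By (A.2), their total contribution on $\mathcal E$ is at most

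$$2\alpha^{-1}r^{1-2m}\sum_{\rm regular}p_Ib_I^2\le Cv/\alpha=C/Y.\tag{A.11}$$

*Step 2: the conditional variance.* Let $H(x,y)$ be the kernel of the U-statistic (2.4), including the factor $r^{-2m}$. Then

$$|H(x,y)|\le r^{-\nu}\sum_{I\subset\mathcal S}1_{I^*}(x)1_{I^*}(y).$$

Integrating $H$ against $f$ in either variable gives a function bounded by $r^{-2m}\sum_Ib_I1_{I^*}$. Each point lies in three of the sets $I^*$. Hoeffding's variance formula therefore bounds the conditional variance by

$$\frac Cn\,r^{-4m}\sum_Ip_Ib_I^2+\frac C{n^2v^2}\sum_{I\subset\mathcal S}p_I^2 .\tag{A.12}$$

By Lemma 2(i) and the identity $3a+1-4m=-\nu/8$, the first term is at most $Cn^{-1}(1+v^{-1/8})\le Cn^{-7/8}$.

Suppose that $v\ge n^{-5/6}$, so that $Y^3=n^2v$. On $\mathcal E$ we have $\sum_{I\subset\mathcal S}p_I^2\le6\alpha$, and the second term is at most $CY/(n^2v)=CY^{-2}$. With (A.11), this proves (A.5) in this case.

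*Step 3: light blocks.* From now on $v<n^{-5/6}$, so

$$Y=n^{1/3}v^{-1/15},\qquad L\alpha\asymp v^{2/5},\qquad L\alpha/n\le C\tau^2,\qquad\alpha/r\le Cn^{-5/18}.\tag{A.13}$$

Call $J_l$ *light* if $P(W_l)\le11L\alpha$. This is a nonrandom property, and on $\mathcal E$ every block that is not heavy is light.

By Lemma 2(iii), a window containing a mode has probability at least $c\min(1,Lr)$. By (A.13), this exceeds $11L\alpha$ for large $n$. Hence $f$ is monotone on the window of every light block.

Put $D_l=|P(J_{l+2})-P(J_{l-2})|$. Telescoping on each side of a mode gives the first of the following bounds, and a variance calculation gives the second:

$$\sum_{l\ \rm light}D_l\le CL\alpha,\qquad E(\hat D_l-D_l)^2\le P(W_l)/n'.\tag{A.14}$$

For a light block, monotonicity bounds the oscillation of $f$ on $J_{l-1}\cup J_l\cup J_{l+1}$ by $D_l/(Lr)$. By (A.7), $\sum_{I\subset J_l}b_I\le6D_l/(Lr)$.

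*Step 4: the remaining bias.* On $\mathcal E$, blocks that are neither heavy nor steep therefore contribute at most

$$\frac C{vL^2}\sum_{l\ \rm light}D_l^2\,1\{\hat D_l<\tau\}\le\frac C{vL^2}\sum_{l\ \rm light}D_l\,(\tau+|\hat D_l-D_l|).$$

By Minkowski's inequality, (A.13) and (A.14), the root mean square of the right side is at most

$$C\tau L\alpha/(vL^2)=C\tau Y/L\le C/Y .$$

*Step 5: the number of retained cells.* On $\mathcal E$, a heavy block has $P(W_l)>5L\alpha$, so its window contains a point where $f>\alpha/r$. If the block contains a retained cell, the window also contains a point where $f<\alpha/r$. It then contains an endpoint of the interval $\{f>\alpha/r\}$. There are at most ten such windows.

For the other blocks we use

$$1\{\hat D_l\ge\tau\}\le2D_l/\tau+4(\hat D_l-D_l)^2/\tau^2 .$$

Since $\sum_lP(W_l)=5$, (A.14) bounds the expected number of steep light blocks by

$$C\{L\alpha/\tau+(n\tau^2)^{-1}\}\le Cnv^{4/5}.$$

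As $nv^{4/5}\ge1$, the expected number of retained cells on $\mathcal E$ is at most $CLnv^{4/5}\le Cn^2Y^{-4}$. Each has $p_I\le2Yv$. So the second term of (A.12), multiplied by $1_{\mathcal E}$, has expectation at most $CY^{-2}$. This completes the proof of (A.5).

*Step 6: summation.* The coefficients $|c_{ij}|$ with a given value of $i+j$ have bounded sum. The values of $v$ form a geometric progression, and $O(\log n)$ of them are at most $n$. Also $1/Y$ equals $n^{-7/18}$ at $v=n^{-5/6}$ and decreases as a power on either side. Finally, $|Q|\le2r^{-\nu}$ by Young's inequality, so the terms with $v>n$ total $O(1/n)$. Minkowski's inequality now gives

$$[E\{(\hat T_h-T_h)^21_{\mathcal E}\}]^{1/2}\le C(n^{-7/18}+n^{-7/16}\log n+n^{-1})\le Cn^{-7/18}.\qquad∎$$

**Proof of Lemma 6.** In this proof we redefine $L$ and $r$, and set

$$s=\lceil n^{1/3}\rceil,\qquad L=\lceil6n^{1/9}\rceil,\qquad r^{-2\nu}=s^4L^3,\qquad\ell=(4L+2)r,\qquad\rho=s\ell .$$

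Then $r^\nu\asymp n^{-5/6}$ and $\rho\asymp n^{4/9}r\ge cn^{5/18}$.

*The priors.* Let $\phi$ be a $C^\infty$ density supported in $[-1,1]$. For $1\le j\le s$ and $0\le i\le2L$, put $x_j=(s+j)\ell$ and

$$S_{j,i}(x)=(\phi_r*1_{[-x_j,x_j]})(x-2ri).$$

For fixed $j$, these functions all have integral $2x_j$. They agree, and are locally constant, outside the closure of

$$Z_j=[-x_j-r,-x_j-r+\ell)\cup[x_j-r,x_j-r+\ell).$$

The sets $Z_j$ are disjoint and lie in $\{\rho\le|x|\le3\rho\}$. Let $S_0=\phi_\rho*1_{[-4\rho,4\rho]}$, which equals one on $[-3\rho,3\rho]$. Our densities are

$$g=\eta\Big(sS_0+\sum_{j=1}^sS_j\Big),\qquad\eta^{-1}=8s\rho+2\sum_jx_j\asymp s\rho,$$

where $S_1,\ldots,S_s$ are chosen independently as follows. Under both priors, $S_j=S_{j,0}$ with probability $1/2$. Otherwise draw $u$ uniformly from $\{1,\ldots,L\}$, and:

- under $\Pi_1$, take $S_j=S_{j,2u-1}$ or $S_{j,2u}$ with equal probabilities;
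- under $\Pi_0$, take the split step $S_j=(S_{j,2u-1}+S_{j,2u})/2$.

Every such $g$ is unimodal about zero, constant on $[-\rho,\rho]$, and at most $2s\eta\le C/\rho$.

*Parts* (i) *and* (ii). The derivatives of $S_0$ and of the different $S_{j,i}$ have supports with disjoint interiors. For $l\ge1$ it follows that

$$\theta_l(g)=\theta_l(s\eta S_0)+2\eta^2r^{1-2l}\theta_{l-1}(\phi)\,(s-s'/2),\tag{A.15}$$

where $s'$ is the number of split steps. The first term is the same for all $g$ and is $O(\rho^{-2l-1})$. Moreover,

$$s\eta^2r^{1-2m}\asymp s^{-3}L^{-2}r^{-\nu}=s^{-1}L^{-1/2}\asymp n^{-7/18},\qquad s\eta^2r^{1-4m}/\rho\asymp s^{-4}L^{-3}r^{-2\nu}=1 .$$

Since $n^{-1/\nu}/r\to0$, part (i) follows.

Under $\Pi_1$, $s'=0$. Under $\Pi_0$, $s'$ is binomial$(s,1/2)$. Take $\mathcal G_0=\{s'\ge s/4\}$. Then (A.15) gives the first assertion of (ii). The second follows from

$$\|g^1-g^0\|_2^2\le2\rho\eta^2\le C/(s^2\rho)\le Cn^{-17/18}.$$

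*Part* (iii). On $Z_j$ we have $g=\eta(2s-j+S_j)\in[s\eta,2s\eta]$. The probability of $Z_j$ is the same for all $g$, and is at most $4s\eta\ell\le1/(2s)$. Outside $\bigcup Z_j$, all the densities agree.

Condition on which observations fall in each $Z_j$. This allocation has the same law under both priors. Given the allocation, the samples in different $Z_j$ are independent under each mixture.

Fix $j$, and let $q$ be the conditional density on $Z_j$ when $S_j=S_{j,0}$. The other conditional densities are $q(1+\zeta_u+\sigma\xi_u)$, where

$$\zeta_u=\frac{(S_{j,2u-1}+S_{j,2u})/2-S_{j,0}}{2s-j+S_{j,0}},\qquad\xi_u=\frac{(S_{j,2u}-S_{j,2u-1})/2}{2s-j+S_{j,0}} .$$

Here $\sigma=0$ under $\Pi_0$, and $\sigma$ is a random sign under $\Pi_1$. Both functions have mean zero under $q$, and $|\zeta_u+\sigma\xi_u|\le1/s$. The sets $C_u=\{\xi_u\ne0\}$ are disjoint. Each has Lebesgue measure at most $8r$, hence $q$-probability at most $2/L$.

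Suppose that $n_j$ observations fall in $Z_j$. Let $p_0$ and $p_1$ be their mixture densities relative to $q^{\otimes n_j}$. Both are at least $1/2$, so their squared Hellinger distance $\int(p_1^{1/2}-p_0^{1/2})^2$ is at most $\|p_1-p_0\|^2$. Here and below, integrals and $L_2$ norms refer to products of $q$. Expanding the products and using orthogonality,

$$\|p_1-p_0\|^2=\frac14\sum_{l\ge1}\binom{n_j}l\|d_l\|^2,$$

where

$$d_l(y_1,\ldots,y_l)=\frac1L\sum_{u=1}^L\Big\{\frac12\sum_{\sigma=\pm1}\prod_{t=1}^l(\zeta_u+\sigma\xi_u)(y_t)-\prod_{t=1}^l\zeta_u(y_t)\Big\}.$$

The term in braces is at most $2s^{-l}$ in absolute value. It vanishes unless $C_u$ contains at least two of the $y_t$, which can happen for at most $l/2$ values of $u$. Thus $|d_l|\le ls^{-l}/L$, and $d_l$ vanishes off a set of probability at most $l^2/L$. Using $l^4\le24e^l$, we obtain

$$\|p_1-p_0\|^2\le6L^{-3}(1+e/s^2)^{n_j}.$$

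Since $n_j$ is binomial,

$$E(1+e/s^2)^{n_j}\le\exp\{en/(2s^3)\}<4 .$$

Squared Hellinger distance is subadditive over products. For the full sample it is therefore at most $24s/L^3\le2/9$. Total variation distance is at most its square root, which is less than $1/2$. ∎

**Proof of Theorem 1.** By a change of location and scale, assume that $f_0$ has a mode at zero and $\theta_m(f_0)=1$. Constants may now depend on $f_0$ and $\delta$. For a small fixed $p>0$ and $g$ as in Lemma 6, put

$$f=(1-p)f_0+pg .$$

Then $f\in\mathcal U_k$ and $\|f^{1/2}-f_0^{1/2}\|_2^2\le2p$.

We first check that $B_k(f)\le B$. Unimodality gives $f_0(x)\le1/|x|$, so $f\le C/\rho$ wherever $g^{(2m)}\ne0$. By Lemma 6(i) and the triangle inequality in $L_2(f)$,

$$N(f)^{1/2}\le\{N(f_0)+C\theta_{2m}(f_0)/\rho\}^{1/2}+Cp,$$

with $C$ independent of $p$. Also $\theta_m(f)\to(1-p)^2$ uniformly in $g$. Since $B>B_k(f_0)$, we can fix $p$ so that, for large $n$, every such $f$ satisfies (A.1) and lies in the stated Hellinger ball.

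Next we separate the optimal bandwidths. Let $f^0,f^1$ correspond to $g^0,g^1$ as in Lemma 6(ii). Since $|\kappa(t)-\mu_2^2|\le Ct^2$, Lemma 6(i) gives

$$T_h(g)=\mu_2^2\theta_m(g)+o(n^{-7/18})$$

uniformly for $h\in\mathcal H$. The terms of $T_h(f^1)-T_h(f^0)$ that involve $f_0$ total at most

$$C\theta_{2m}(f_0)^{1/2}\|g^1-g^0\|_2=o(n^{-7/18})$$

in absolute value. Hence

$$T_h(f^1)-T_h(f^0)\ge cn^{-7/18},\qquad h\in\mathcal H.\tag{A.16}$$

Write $h^0=h_k(f^0)$, $h^1=h_k(f^1)$ and $F(h)=T_h(f^0)-c_0/(nh^\nu)$. By (A.3) and (A.16), $F(h^0)-F(h^1)\ge cn^{-7/18}$. By Lemma 3, $c\le hF'(h)\le C$ on $\mathcal H$. Therefore $\log(h^0/h^1)\ge cn^{-7/18}$ for every such pair.

There is thus a number $\bar h$ lying above every $h^1$ and below every $h^0$, at logarithmic distance at least $cn^{-7/18}$ from each. Any selector gives a test between the priors by comparing $\tilde h$ with $\bar h$.

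A sample from $f$ can be generated from a sample from $g$ by replacing each observation, with probability $1-p$, by a draw from $f_0$. So Lemma 6(iii) applies to samples from $f$, and the two error probabilities of the test sum to at least $1/2$. As $\Pi_0(\mathcal G_0)\to1$, for large $n$ one of our densities satisfies

$$P_f\{|\tilde h/h_k(f)-1|\ge cn^{-7/18}\}\ge1/5 .$$

This proves the theorem. ∎

**Proof of Theorem 2.** Assume (A.1). On the event $\mathcal E$ for the pilot group, Lemma 2(iii) gives $\hat\ell\asymp n^{-1/4}$, with constants not depending on $\Lambda$. Choose $\Lambda$ so large that $\mathcal H$ contains $\hat h_0$ on this event, and also contains $\{c_0/(nT)\}^{1/\nu}$ whenever $\mu_2^2/4\le T\le4\mu_2^2$.

Put $\varepsilon_t=\hat T_{\hat h_{t-1}}-T_{\hat h_{t-1}}(f)$. Let $\mathcal A_t$ be the event that $\mathcal E$ holds for the pilot group and the first $t$ screening groups, and that $|\varepsilon_1|,\ldots,|\varepsilon_t|\le\mu_2^2/8$. Since $T_h=\mu_2^2\theta_m(f)+O(h)$, induction shows that $\hat h_0,\ldots,\hat h_t\in\mathcal H$ on $\mathcal A_t$.

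Each step uses fresh groups, so on $\mathcal A_{t-1}$ Lemma 5 applies conditionally on the earlier ones. With Chebyshev's inequality, it gives

$$P_f(\mathcal A_m^c)\le Cn^{-7/9},\qquad E(\varepsilon_t^21_{\mathcal A_m})\le Cn^{-7/9},\quad1\le t\le m.\tag{A.17}$$

On $\mathcal A_m$, (A.3) yields

$$\frac{c_0}{n\hat h_t^\nu}-\frac{c_0}{nh_*^\nu}=\varepsilon_t+T_{\hat h_{t-1}}-T_{h_*}+O(n^{-3/5}).$$

Let $e_t=|\hat h_t/h_*-1|$. Since $|\partial T_h/\partial h|\le C$, we have $e_0\le C$ and

$$e_t\le C(|\varepsilon_t|+n^{-1/\nu}e_{t-1}+n^{-3/5}).$$

Hence $e_m\le C(\sum_t|\varepsilon_t|+n^{-m/\nu}+n^{-3/5})$ on $\mathcal A_m$. Now $m/\nu\ge2/5>7/18$, and the loss in (2.1) is at most one. The theorem follows from (A.17). ∎

The Corollary follows from Theorems 1 and 2 and (A.4).

**Proof of Theorem 3.** Convolve a uniform density on a long interval with a Schwartz density whose transform vanishes off $[-1,1]$. This gives a Schwartz density $g$ with the same spectral property and with $\int g^3/(\int g^2)^2$ as close to one as we wish. For $\omega>2$,

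$$f_\omega(x)=g(x)(1+\cos\omega x)$$

is a density. As $\omega\to\infty$,

$$\theta_m(f_\omega)\sim\tfrac12\omega^{2m}\int g^2,\qquad N(f_\omega)\sim\tfrac12\omega^{4m}\int g^3 .$$

By (1.1) and $B>2/\nu$, we may fix $g$ so that $f_\omega\in\mathcal F_k(B)$ for all large $\omega$.

The transforms of $g$ and $f_\omega-g$ have disjoint supports. By (A.10), the MISE at $f_\omega$ equals, up to a term free of $h$,

$$\tilde M(h)=V(h)+\beta(h)-n^{-1}\gamma(h)-\Gamma(h).$$

Here $\beta(h)\asymp\min(1,h)^4$ and $\gamma=O(1)$ are computed at $g$, and

$$\Gamma(h)=\frac1{2\pi}\int\lambda^{2k}\{2\psi_w(h\lambda)-(1-n^{-1})\psi_w^2(h\lambda)\}\,|\psi_{f_\omega-g}(\lambda)|^2d\lambda .$$

The last integrand is supported where $\omega-1\le|\lambda|\le\omega+1$. Therefore

$$|\Gamma(h)|\le C\omega^{2k}(1+h\omega)^{-2k-2}\le C(n/\omega)(1+h\omega)^{-1}V(h).\tag{A.18}$$

Fix $t_0>0$ with $\psi_w\ge1/2$ on $[-2t_0,2t_0]$. Then $\Gamma(t_0/\omega)\ge c\omega^{2k}$, while $V(t_0/\omega)=C\omega^{2k+1}/n$. So for a small constant $c_1$ and large $n$, we have $\inf\tilde M\le-c$ at $\omega=c_1n$.

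By (A.18), there are constants $c_2>c_1$ and $c_3$ such that $|\Gamma(h)|\le V(h)/2$ in each of two situations: for all $h$ when $\omega=c_2n$, and for $h\ge c_3/n$ when $\omega\ge c_1n$. Wherever this inequality holds,

$$\tilde M(h)\ge V(h)/2+\beta(h)-C/n .$$

Also $\tilde M(n^{-1/\nu})\le Cn^{-4/\nu}$, and $\tilde M(h)\to\infty$ as $h\to0$.

It follows that a minimizer exists for each $\omega\in[c_1n,c_2n]$, and that every minimizer is either at most $c_3/n$ or at least $cn^{-1/\nu}$. Only the first case occurs at $\omega=c_1n$, and only the second at $\omega=c_2n$.

Hence, for each large $n$, there are arbitrarily close values $\omega,\omega'$ whose optimal bandwidths are of different types. The corresponding sample laws are arbitrarily close in total variation, and no number is within relative error $1/2$ of both bandwidths. The minimax risk is therefore at least $(1/2)^2/2=1/8$. ∎
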